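\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\score}{score}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Fct}{Fact}
\newtheorem{Rem}{Remark}
\newtheorem{Ntn}{Notation}
\newtheorem{Ctn}{Construction}

\title{Lattice-based Cryptography from Approximate Search SVP and CVP, and a Sharp Threshold for Additive Private Stream Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Search SVP, LWE and Private Stream Aggregation}
\institute{}

\begin{document}
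\maketitle

\begin{abstract}
Valovich and Ald\`a derive computational differential privacy in the distributed setting from Learning with Errors (LWE), and hence from the worst-case lattice problems GapSVP and SIVP. We ask which lattice assumption is really needed.

Our first result applies to lattice-based cryptography in general. We give classical randomised reductions from the \emph{search} versions of the shortest and closest vector problems (SVP, CVP) to SIVP, and from GapCVP to GapSVP. They roughly double the dimension and keep polynomial approximation factors polynomial. Thus the Short Integer Solution problem and, under quantum reductions, LWE are as hard as \emph{finding} a polynomially approximate shortest vector in an arbitrary lattice. We also obtain a quantum search-to-decision reduction for SVP with polynomial factors.

We use this to locate the exact accuracy at which lattices become necessary for Private Stream Aggregation. Consider schemes with i.i.d.\ user keys in which the aggregator decodes the sum of the ciphertexts in an abelian group. Suppose that its key and the ciphertexts have length at most a small power of the number $n$ of users, and are much shorter than the stream. If LWE with some polynomial modulus is quantumly easy, then no such scheme that is computationally $(\epsilon,o(1))$-private against quantum eavesdroppers, for fixed $\epsilon$, beats randomised response by any constant factor for all large $n$. Otherwise, error $O(1/\epsilon)$ is achievable.
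\end{abstract}

\section{Introduction}

Statistics about individuals are often collected over long periods by parties whom these individuals have no reason to trust. Differential privacy \cite{DMNS} limits what such statistics reveal, at a price that depends on the setting. If each of $n$ users protects her bit by randomised response \cite{War}, then the sum is obtained with an error of order $\sqrt n$. A trusted curator achieves constant error. \emph{Private Stream Aggregation} (PSA), due to Shi et al.\ \cite{Shi}, closes this gap by cryptographic means and provides \emph{computational} differential privacy \cite{MPRV}. Valovich and Ald\`a \cite{VA} propose a post-quantum PSA scheme. They trace its security to Learning with Errors (LWE), and from there to the decisional shortest vector problem GapSVP and the shortest independent vectors problem SIVP.

In this work we ask whether this chain of reductions can be reversed. A natural attack on a PSA scheme writes one ciphertext as a short integer combination of other ciphertexts. This is the \emph{search} version of the closest vector problem, in a lattice whose shape the attacker does not control, and the known worst-case reductions do not cover it. With an algorithm for LWE one can estimate the first successive minimum of a lattice, and find vectors about as long as the \emph{last} one. It was not known how to find a vector about as long as the \emph{first} one. We show how to do so, and then reverse the chain.\par\smallskip

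\noindent\textbf{Related Work.} Ajtai \cite{Ajt} and Micciancio and Regev \cite{MR} base the Short Integer Solution problem (SIS) on GapSVP and SIVP. Regev \cite{Reg} does the same for LWE by a quantum reduction. Peikert's survey \cite{Pei} points out that no security proof was known from search SVP.

Up to polynomial losses in the factor, search SVP and search CVP are equivalent \cite{Kan,GMSS,DH}, and SIVP reduces to them \cite{Mic}. The converse reduction was known for the exact problems \cite{Mic}. The search-to-decision reductions of Stephens-Davidowitz \cite{SD} need a decision oracle with factor $1+O(\log m/m)$ in dimension $m$. For polynomial factors, Lyubashevsky and Micciancio \cite{LM} treat lattices whose shortest vector is unique up to a polynomial gap. A recent preprint \cite{PKE} uses an attacker to find a sublattice of small determinant, in order to base encryption on the subexponential hardness of GapSVP. Our Theorem~\ref{sub} also finds a sublattice. Its guarantee is that this sublattice contains all short vectors and has a small last minimum.\par\smallskip

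\noindent\textbf{Contributions.} First, we reduce search SVP and search CVP to SIVP, and GapCVP to GapSVP, for polynomial approximation factors and arbitrary lattices (Theorem~\ref{main1}). To our knowledge these are the first such reductions. They imply that all five problems and LWE are equivalent for quantum algorithms, up to polynomial changes in the parameters.

The idea is as follows. Suppose that the dual lattice has a very short vector. Then a GapSVP oracle distinguishes two Gaussians modulo the lattice, both of which are much wider than the vectors we are looking for. Its acceptance probability is periodic along each of these vectors, so it cannot notice a change of variance in their directions. A direction in which it \emph{does} notice a change is therefore almost orthogonal to all of them. We stretch the lattice in this direction. This doubles the determinant and hardly affects the short vectors. After polynomially many steps, the LLL algorithm finds a hyperplane that contains all of them.

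Two ingredients have clear precedents. Geometric information is read from the acceptance probability of a distinguisher in \cite{AD,PRS}. Increasing the determinant while retaining a short vector, in order to drop a dimension, is the strategy of \cite{Reg04,LM} for unique shortest vectors.

Second, we prove a dichotomy for additive PSA schemes with i.i.d.\ user keys, a short aggregator key and short ciphertexts (Theorem~\ref{main2}). If LWE is quantumly easy, then randomised response is asymptotically optimal along an infinite sequence of $n$, \emph{including the leading constant}. We assume neither pseudo-random ciphertexts, nor semantic security, nor correct decryption, nor any algebraic structure on the keys. The other half of the dichotomy is a routine variant of known constructions \cite{VA,BGZ,Ste}, which we include for completeness.\par\smallskip

\noindent\textbf{Other Related Work.} The bound $\Omega(\sqrt n)$ for information-theoretic local privacy is due to \cite{BNO,CSS}. Armknecht et al.\ \cite{AGKP} show that exactly homomorphic encryption over abelian groups is quantumly insecure. Their attack tests membership in a subgroup, and they leave the case of noisy schemes open. Alamati et al.\ \cite{AMP} derive public-key encryption from key-homomorphic weak pseudo-random functions, the primitive used in \cite{VA}. Bitzer et al.\ \cite{BELW} construct aggregation from codes, with a decoding noise rate that grows with the number of users.

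\section{Preliminaries}

\begin{Ntn}
We write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\lfloor\cdot\rceil$ for coordinate-wise rounding. The statistical distance is $\Delta(\cdot,\cdot)$, and $N(\mu,\Sigma)$ is the Gaussian with mean $\mu$ and covariance $\Sigma$. Negligible functions are denoted by $\mathsf{neg}$, and $\log$ has base $2$.
\end{Ntn}

\begin{Ntn}
Attackers are non-uniform quantum circuits of polynomial size. An oracle is a fixed, possibly randomised or quantum, algorithm that is run afresh on each classical query. Nothing is assumed about its answers outside its promise. By repetition, its error inside the promise is exponentially small. Real random variables are sampled with polynomially many bits, which changes probabilities only negligibly.
\end{Ntn}

\subsection{Problem statement}

There are $n$ users and $\lambda=\mathrm{poly}(n)$ time-steps, and $n$ is the asymptotic parameter. User $i$ holds $x_{i,t}\in\{-1,1\}$ at time $t$. The aggregator receives one message per user and time-step, and wants to estimate $\sum_i x_{i,t}$. Two databases $(x_{i,t})$ are \emph{adjacent} if they differ in one entry. We fix $\epsilon>0$ and put
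\[\rho=\tanh(\epsilon/2),\qquad \sigma=1/\sinh(\epsilon/2),\qquad\text{so that }\sigma^2=\rho^{-2}-1.\]
In randomised response each user sends a sign with mean $\rho x_{i,t}$, and the aggregator divides the sum by $\rho$. The error is asymptotically $N(0,\sigma^2n)$. We want to know what it takes to do better.

\subsection{Definitions}

\subsubsection{Lattices.}
A lattice of dimension $m$ is a discrete subgroup $L\subset\mathbb{Q}^m$ of some rank $h\leq m$, given by a basis. Its dual $L^*$ consists of the vectors in its real span that have integer inner products with all of $L$. Its first and last successive minima are $\lambda_1(L)$ and $\lmax(L)$.

\begin{Def}[Lattice problems]
Let $\gamma\geq1$.
\begin{itemize}
\item $\mathrm{SVP}_\gamma$: find $v\in L\setminus\{0\}$ with $\|v\|\leq\gamma\lambda_1(L)$.
\item $\mathrm{CVP}_\gamma$: given $t$, find $v\in L$ with $\|t-v\|\leq\gamma\dist(t,L)$.
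\item $\mathrm{SIVP}_\gamma$: find $h$ linearly independent vectors of $L$ of length at most $\gamma\lmax(L)$.
\item $\mathrm{GapSVP}_\gamma$: given $d$, accept if $\lambda_1(L)\leq d$ and reject if $\lambda_1(L)>\gamma d$.
\item $\mathrm{GapCVP}_\gamma$: the same with $\dist(t,L)$ in place of $\lambda_1(L)$.
\end{itemize}
\end{Def}

A GapSVP or SIVP oracle for full-rank lattices of dimension $k$ handles all lattices of dimension at most $k$. For GapSVP, add a very sparse lattice in the orthogonal complement. For SIVP, add a very dense one and project the answer.

\begin{Fct}\label{facts}
Let $L$ have dimension $m$ and rank $h\geq1$.
\begin{enumerate}
\item Transference \cite{Ban}: $1\leq\lambda_1(L^*)\lmax(L)\leq h$.
\item The LLL algorithm \cite{LLL} finds in polynomial time a basis with $\|b_1\|\leq2^{(h-1)/4}\det(L)^{1/h}$ and $\prod_i\|b_i\|\leq2^{h^2}\det(L)$.
\item Exact SVP and CVP are solvable in time $2^{O(m)}$ times a polynomial in the input length \cite{MV}.
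\end{enumerate}
\end{Fct}

\subsubsection{Learning with Errors.}

\begin{Def}[DLWE]
Let $\mathbf A\in\Z_q^{\lambda\times\kappa}$ and $s\in\Z_q^\kappa$ be uniform and let $e\leftarrow N(0,\kappa I_\lambda)$. The problem $\mathrm{DLWE}(\kappa,\lambda,q)$ is to distinguish $(\mathbf A,\mathbf As+e\bmod q)$ from $(\mathbf A,u)$, where $u$ is uniform in $(\R/q\Z)^\lambda$. The \emph{DLWE assumption} says that every attacker has negligible advantage, for all polynomially bounded $\lambda(\kappa)$ and $q(\kappa)\geq\kappa$.
\end{Def}

\begin{Fct}[Worst-to-average case \cite{Reg,PRS}]\label{regev}
Let $\lambda$ and $q\geq\kappa$ be polynomially bounded. There is a quantum polynomial-time algorithm which, given a distinguisher for $\mathrm{DLWE}(\kappa,\lambda,q)$ with inverse polynomial advantage, solves $\mathrm{GapSVP}_\gamma$ and $\mathrm{SIVP}_\gamma$ in dimension $\kappa$ with $\gamma=\tilde O(q\sqrt\kappa)$.
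\end{Fct}

\subsubsection{Private Stream Aggregation.}

\begin{Def}[Additive PSA]\label{psa}
An \emph{additive PSA scheme} with length $\ell=\ell(n)\geq1$ consists of three efficient algorithms.
\begin{description}
\item[\textsf{Setup}] samples public parameters $\mathsf{pp}$. They describe an abelian group $G$ with efficient operations, whose elements have unique $\ell$-bit encodings. Given $\mathsf{pp}$, the user keys $s_1,\ldots,s_n$ are i.i.d. The aggregator's key $s_0\in\{0,1\}^\ell$ may depend on all of them in any way.
\item[\textsf{PSAEnc}] outputs $c_{i,t}\leftarrow\mathsf{PSAEnc}_{s_i}(t,x_{i,t})\in G$, using fresh coins. Any perturbation of the data is part of this algorithm.
\item[\textsf{PSADec}] deterministically outputs an estimate $\mathsf{PSADec}_{s_0}(t,\sum_ic_{i,t})$.
\end{description}
The scheme is \emph{$a$-compact} if $\ell\leq n^a$ for large $n$ and $\ell=o(\lambda)$. It is \emph{$(\alpha,\beta)$-accurate} if, for every database and every $t$, the estimate is within $\alpha$ of $\sum_ix_{i,t}$ with probability at least $1-\beta$.
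\end{Def}

The schemes of \cite{Shi,JL,VA} have this form. Suppose that a scheme supports any polynomial number of users and time-steps, with $\ell=\mathrm{poly}(\kappa,\log n)$ for a security parameter $\kappa$. Then it becomes $a$-compact when $\kappa$ is a small enough power of $n$ and $\lambda\geq n^a$.

\begin{Def}[Computational differential privacy \cite{MPRV}]
A scheme preserves $(\epsilon,\delta)$-\textsf{CDP} if for every attacker $\mathcal T$ and all adjacent databases $D_0,D_1$,
\[\Pr[\mathcal T(\mathsf{view}(D_0))=1]\leq e^\epsilon\Pr[\mathcal T(\mathsf{view}(D_1))=1]+\delta+\mathsf{neg}(n).\]
The view of an \emph{eavesdropper} consists of $\mathsf{pp}$ and all ciphertexts. The view of a \emph{coalition} also contains $s_0$ and the keys and coins of a set of users fixed in advance. In that case $D_0$ and $D_1$ differ at a user outside this set.
\end{Def}

\section{Main Results}

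\begin{Thm}[Search problems reduce to SIVP]\label{main1}
Let $\gamma=\gamma(m)$ be a polynomially bounded positive integer. There are classical randomised polynomial-time reductions
\begin{enumerate}
\item from $\mathrm{SVP}_{O(\gamma^5m^6)}$ in dimension $m$ to $\mathrm{SIVP}_\gamma$ in dimension $2m$,
\item from $\mathrm{CVP}_{O(\gamma^{10}m^{14})}$ in dimension $m$ to $\mathrm{SIVP}_\gamma$ in dimension $2m+2$,
\item from $\mathrm{GapCVP}_{O(\gamma^8m^6)}$ in dimension $m$ to $\mathrm{GapSVP}_\gamma$ in dimension $2m+2$.
\end{enumerate}
\end{Thm}

Hence every security proof from SIVP with a polynomial factor becomes one from search SVP, or search CVP, with a polynomial factor. This includes the classical proofs for SIS \cite{Ajt,MR}.

\begin{Cor}[Quantum equivalence]\label{equiv}
Consider SVP, CVP, SIVP, GapSVP and GapCVP, each with some polynomial factor, and DLWE with some polynomial $\lambda$ and $q\geq\kappa$. If one of these six problems is solvable in quantum polynomial time, then all of them are. The same holds for attackers that succeed in infinitely many dimensions.
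\end{Cor}

\begin{Thm}[The threshold for additive PSA]\label{main2}
Fix $\epsilon>0$.
\begin{enumerate}
\item Suppose that the DLWE assumption is false. Then there are $a>0$ and an infinite set $\mathcal N\subseteq\mathbb N$ with the following property. If an $a$-compact additive PSA scheme is $(\alpha,\beta)$-accurate and preserves $(\epsilon,\delta)$-\textsf{CDP} against eavesdroppers with $\delta=o(1)$, then
\begin{equation}\label{rr}
1-\beta\leq\Pr\big[|N(0,\sigma^2n)|\leq\alpha\big]+o(1)\qquad(n\in\mathcal N).
\end{equation}
\item Suppose that it is true. Let $a,\nu,\beta\in(0,1)$ be constants and let $\lambda\geq n^a$ be polynomially bounded. Then some $a$-compact additive PSA scheme preserves $(\epsilon,0)$-\textsf{CDP} against coalitions with at most $(1-\nu)n$ users, and is $(3/(\epsilon\sqrt{\nu\beta}),\beta)$-accurate for large $n$.
\end{enumerate}
\end{Thm}

Randomised response is an additive scheme over $\Z_{2n+1}$ and attains \eqref{rr}. So schemes that improve its error by a constant factor exist for every $a>0$ if and only if the DLWE assumption holds. By Corollary~\ref{equiv}, this is the case if and only if no attacker solves search SVP with a polynomial factor in infinitely many dimensions.

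Section~\ref{lat} proves Theorem~\ref{main1} and Corollary~\ref{equiv}. Section~\ref{cdp} proves Theorem~\ref{main2}.

\section{From GapSVP and SIVP Oracles to Short Vectors}\label{lat}

An SIVP oracle finds short vectors when the last minimum is small. We use a GapSVP oracle to pass to a sublattice with this property.

\begin{Thm}[Isolating the short vectors]\label{sub}
Let $m$ be sufficiently large, and let $\gamma\leq2^m$ and $d\leq2^{4^m}$ be positive integers. There is a classical randomised polynomial-time algorithm with an oracle for $\mathrm{GapSVP}_\gamma$ in dimension $2m$ which, given $L\subseteq\Z^m$ and $d$, outputs a sublattice $L'\subseteq L$. With overwhelming probability,
\begin{enumerate}
\item $L'$ contains every $v\in L$ with $\|v\|\leq d$, and
\item $L'=\{0\}$ or $\lmax(L')\leq8000\gamma^4m^2d$.
\end{enumerate}
\end{Thm}

Throughout the proof we use the parameters
\[K=1000\gamma^3,\qquad r_0=\frac1{4Kmd},\qquad J=m^2+m+m\lceil\log d\rceil\leq5^m.\]
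We call $r$ an \emph{estimate} for a lattice $M\neq\{0\}$ if
\[\lambda_1(M^*)\leq r<2\gamma\lambda_1(M^*).\]
To compute one, query the oracle on $M^*$ with increasing powers of two, starting below $\lambda_1(M^*)/\gamma$, and multiply the first accepted value by $\gamma$.

\subsection{From the oracle to a periodic function}

Let $M\subset\mathbb Q^m$ be a lattice of rank $h\geq1$ with real span $E$, and let $r$ be an estimate for $M$. Let $D_s$ be the distribution of $sg$, where $g$ is a standard Gaussian on $E$. Put
\[s_-=\frac1{2Kr\sqrt m},\qquad s_+=\frac{2\gamma}r.\]

\begin{Ctn}[Test modulo $M$]\label{test}
For $x\in E$, take the coordinates of $x$ in the given basis of $M$, reduce them modulo $1$ and truncate them. Call the resulting point $[x]$. Keep polynomially many bits, so that $\ip y{[x]}$ and $\ip yx$ agree modulo $1$ up to $1/(10Km)$ for all $y\in M^*$ with $\|y\|\leq2\gamma r$. On input $x_1,\ldots,x_m\in E$, form
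\[\Lambda=\Big\{\big(y/r,\ K(\ip y{[x_1]}+z_1),\ldots,K(\ip y{[x_m]}+z_m)\big):y\in M^*,\ z\in\Z^m\Big\}\]
and return the oracle's answer on $\Lambda$ with threshold $2$.
\end{Ctn}

The query depends on each $x_i$ only through its class modulo $M$.

\begin{Lem}[The test separates two widths]\label{sep}
There is a measurable $M$-periodic function $f:E\to[0,1]$ with
\[\E_{x\leftarrow D_{s_-}}f(x)-\E_{x\leftarrow D_{s_+}}f(x)\geq\frac1{2m}.\]
Given $x$, a bit with mean $f(x)$ can be sampled efficiently with one oracle call.
\end{Lem}
\begin{proof}
First let $x_1,\ldots,x_m\leftarrow D_{s_-}$, and let $y$ be a shortest non-zero vector of $M^*$. Then
\[\E\Big[K^2\sum_i\ip y{x_i}^2\Big]\leq K^2mr^2s_-^2=1/4.\]
By Markov's inequality, with probability at least $0.9$ the lattice $\Lambda$ has a non-zero vector of length at most $\sqrt{1+2.5}+0.1<2$.

Now let $x_1,\ldots,x_m\leftarrow D_{s_+}$. Since $K>2\gamma$, a non-zero vector of $\Lambda$ of length at most $2\gamma$ comes from some $y$ with
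\[0<\|y\|\leq2\gamma r<4\gamma^2\lambda_1(M^*)\quad\text{and}\quad\dist(\ip y{x_i},\Z)\leq3\gamma/K\text{ for all }i.\]
By packing, at most $(9\gamma^2)^m$ vectors satisfy the first condition. For each of them, $\ip y{x_i}$ is a Gaussian with standard deviation at least $1$, so its density modulo $1$ is below $1.01$. Hence
\[\Pr[\lambda_1(\Lambda)\leq2\gamma]\leq(9\gamma^2\cdot7\gamma/K)^m<0.1.\]

The acceptance probabilities in the two cases thus differ by more than $1/2$. Define $f(x)$ as the acceptance probability in the following experiment. Choose $i\in[m]$ uniformly and set $x_i=x$. Draw $x_j\leftarrow D_{s_-}$ for $j<i$ and $x_j\leftarrow D_{s_+}$ for $j>i$, and run the test. The claimed inequality follows by telescoping.\qed
\end{proof}

\subsection{From the periodic function to a direction}

We need the following estimate, which is proved in the appendix.

\begin{Lem}\label{per}
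Let $\phi:\R\to[0,1]$ be measurable with a period $p\leq1/\sqrt m$, and let $g\leftarrow N(0,1)$. Then $|\E[\phi(g)g]|$ and $|\E[\phi(g)(g^2-1)]|$ are at most $e^{-10m}$.
\end{Lem}

\begin{Lem}[An almost orthogonal direction]\label{dir}
Given $M$ and an estimate $r\leq r_0$, one can efficiently compute a rational vector $u\in E$ such that, with overwhelming probability, $u\neq0$ and
\[|\ip uv|\leq\|u\|\,\|v\|/J\qquad\text{for all }v\in M\text{ with }\|v\|\leq2d.\]
The bit length of $u$ is polynomial in $m$, $\log J$ and the bit length of the orthogonal projector $\Pi$ onto $E$.
\end{Lem}
\begin{proof}
With $f$ from Lemma~\ref{sep} and $g$ a standard Gaussian on $E$, define the symmetric $m\times m$ matrices
\[H_s=\E\big[f(sg)(gg^{\top}-\Pi)\big],\qquad H=\int_{s_-}^{s_+}H_s\,\frac{ds}s.\]

\emph{$H$ has a long column.} Differentiating the Gaussian density gives
\[s\frac d{ds}\E f(sg)=\E[f(sg)(\|g\|^2-h)]=\tr H_s.\]
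Therefore $|\tr H|\geq1/(2m)$, and some column of $H$ has length at least $1/(2m^2)$.

\emph{$H$ almost annihilates the short vectors.} Let $v\in M$ with $0<\|v\|\leq2d$, and put $e=v/\|v\|$. Write $g=g_1e+g_\perp$ with $g_\perp\perp e$. Then
\[H_se=\E\big[f(sg)\big((g_1^2-1)e+g_1g_\perp\big)\big].\]
Since $r\leq r_0$, we have $s\geq s_-\geq2d\sqrt m$. So for fixed $g_\perp$, the function $g_1\mapsto f(sg)$ has the period $\|v\|/s\leq1/\sqrt m$. Lemma~\ref{per} yields $\|H_se\|\leq(1+\sqrt m)e^{-10m}$. Moreover $\ln(s_+/s_-)=\ln(4\gamma K\sqrt m)=O(m)$ and $J\leq5^m$. Thus, for large $m$,
\begin{equation}\label{kill}
\|He\|\leq\frac1{8m^2J}.
\end{equation}

\emph{$H$ can be estimated.} Draw $\ln s$ uniformly from $[\ln s_-,\ln s_+]$, then $g$, and then a bit $b$ with mean $f(sg)$. The matrix $\ln(s_+/s_-)\,b\,(gg^\top-\Pi)$ has mean $H$, and its entries have variance $O(m^2)$. Take entry-wise medians of means of polynomially many samples, round them to $O(\log(mJ))$ bits and multiply by $\Pi$ on the left. With overwhelming probability this gives a matrix $\tilde H$, with columns in $E$, at Frobenius distance at most $1/(8m^2J)$ from $H$.

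Let $u$ be a longest column of $\tilde H$. Then $\|u\|\geq1/(4m^2)$. By \eqref{kill} and the symmetry of $H$, we have $|\ip ue|\leq1/(4m^2J)\leq\|u\|/J$ for all $e$ as above simultaneously.\qed
\end{proof}

\subsection{From directions to a sublattice}

\begin{Lem}[Dropping one dimension]\label{cut}
Given $L\subseteq\Z^m$ and an estimate $r\leq r_0$ for $L$, one can efficiently find, with overwhelming probability, a non-zero $y_0\in L^*$ that is orthogonal to all $v\in L$ with $\|v\|\leq d$. It satisfies $\|y_0\|\leq2^J$.
\end{Lem}
\begin{proof}
Start with $Q=I$ and repeat the following $J$ times:
\begin{enumerate}
\item Apply Lemma~\ref{dir} to $M=QL$ and $r$, and obtain $u$.
\item Replace $Q$ by $(I+uu^\top/\|u\|^2)\,Q$.
\item Replace $r$ by the minimum of $r$ and a new estimate for $QL$.
\end{enumerate}
Step 2 preserves the span $E$ of $L$ and doubles $\det(M)$. It acts on $M^*$ by the contraction $I-uu^\top/(2\|u\|^2)$, so $\lambda_1(M^*)$ does not increase. Hence $r$ remains an estimate and remains at most $r_0$. Since $E$ is fixed, all vectors $u$ obey one polynomial bound on their bit length, and $Q$ has polynomial size.

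Let $v\in L$ with $\|v\|\leq d$. As long as $\|Qv\|\leq2d$, step 2 multiplies $\|Qv\|^2$ by at most $1+3/J^2$. Since $(1+3/J^2)^J\leq4$, induction shows that $\|Qv\|\leq2d$ throughout.

An integer lattice has determinant at least $1$, so at the end $\det((QL)^*)\leq2^{-J}$. The LLL algorithm now finds a non-zero $y\in(QL)^*$ with
\[\|y\|\leq2^{m/4-J/m}<\frac1{2d}.\]
For each $v$ as above, $\ip y{Qv}$ is an integer of absolute value less than $1$, and thus zero. Output $y_0=Q^\top y$. It lies in $L^*\setminus\{0\}$, and $\|y_0\|\leq2^J$ because $\|Q\|\leq2^J$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{sub}]
Start with $L'=L$. While $L'\neq\{0\}$, compute an estimate $r$ for $L'$. If $r>r_0$, stop. Otherwise apply Lemma~\ref{cut} to $L'$, replace $L'$ by $L'\cap y_0^\perp$ and LLL-reduce its basis.

Each round lowers the rank by one and retains all vectors of length at most $d$. It multiplies the determinant by at most $\|y_0\|\leq2^J$, so all bases have polynomial size. If we stop with $r>r_0$, then $\lambda_1(L'^*)>r_0/(2\gamma)$. Transference gives $\lmax(L')\leq2\gamma m/r_0=8000\gamma^4m^2d$.\qed
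\end{proof}

\subsection{The reductions}

For closest vectors we use Kannan's embedding \cite{Kan}. A vector has \emph{height} $k$ if its last coordinate is $kd$. The next lemma is proved in the appendix.

\begin{Lem}\label{bez}
Let $L'$ be a lattice of rank $h$ in which all heights are integers and the height $1$ occurs. Given $h$ linearly independent vectors of $L'$ of length at most $R$, one can find a vector of $L'$ of height $1$ and length at most $2(hR)^2/d$. The time is polynomial in the input length and in $R/d$.
\end{Lem}

\begin{proof}[of Theorem \ref{main1}]
Scale the input so that it is integral. If $m$ is bounded by a constant, or the input has more than $2^m$ bits, use the exact algorithm from Fact~\ref{facts}. Otherwise all parameters below lie in the range allowed by Theorem~\ref{sub}.

An $\mathrm{SIVP}_\gamma$ oracle in dimension $k$ solves $\mathrm{GapSVP}_{k\gamma}$. Indeed, if the longest vector that it returns for $\Lambda^*$ has length $R$, then $1/R\leq\lambda_1(\Lambda)\leq k\gamma/R$ by transference. So with an SIVP oracle, Theorem~\ref{sub} gives $\lmax(L')=O(\gamma^4m^6d)$. One further call gives a full set of independent vectors of $L'$ of length $O(\gamma^5m^6d)$.

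\emph{Part 1.} Do this for $d=1,2,4,\ldots$ up to twice the length of a basis vector, and output the shortest non-zero vector found. For the value with $\lambda_1(L)\leq d<2\lambda_1(L)$ we have $L'\neq\{0\}$, and the bound follows.

\emph{Part 3.} Given $(L,t,d)$, apply Theorem~\ref{sub} with radius $2d$ to
\[(L\times\{0\})+\Z\cdot(t,d)\subseteq\Z^{m+1}.\]
The vectors of height $1$ are the vectors $(t-v,d)$ with $v\in L$. Accept if $L'$ contains one, which is decided by a gcd computation. If $\dist(t,L)\leq d$, then one of them has length at most $2d$, and we accept. Conversely, suppose that we accept. Lemma~\ref{bez} with $R=\lmax(L')=O(\gamma^4m^2d)$ shows that $\dist(t,L)=O(\gamma^8m^6d)$.

\emph{Part 2.} We may assume $t\notin L$. Use the same embedding for $d=1,2,4,\ldots$ up to $2\|t\|$. Whenever $L'$ has a vector of height $1$, run Lemma~\ref{bez} with $R=O(\gamma^5m^6d)$. Output the closest vector found. The value with $\dist(t,L)\leq d<2\dist(t,L)$ gives the bound.\qed
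\end{proof}

\begin{proof}[of Corollary \ref{equiv}]
By Fact~\ref{regev} and Theorem~\ref{main1}, an algorithm for DLWE solves the five lattice problems. An algorithm for any of these solves GapSVP: trivially for SVP, by transference for SIVP, and by \cite{GMSS} for CVP and GapCVP.

It remains to recall the standard attack on DLWE. Suppose that $\mathrm{GapSVP}_\gamma$ is solvable in dimension $3\kappa$. Let $R=3\kappa\gamma$, and let $q$ be a prime between $(2R+1)^2$ and $2(2R+1)^2$. Given an instance $(\mathbf A,b)$ with $\lambda=3\kappa$, consider the lattice generated by $q\Z^{3\kappa}$, the columns of $\mathbf A$ and $\lfloor b\rceil$. If $b=\mathbf As+e$, it contains $\lfloor e\rceil$, which with overwhelming probability is non-zero and of length at most $3\kappa$. If $b$ is uniform, it has a non-zero vector of length at most $R$ with probability at most $(2R+1)^{3\kappa}q^{1-2\kappa}\leq q^{1-\kappa/2}$.

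Each reduction needs its oracle in only one dimension, which is linear in its own dimension. Together with padding, this gives the last statement.\qed
\end{proof}

\section{From \textsf{CDP} to DLWE and Back}\label{cdp}

In Sections \ref{lin}--\ref{acc} we assume that the DLWE assumption is false. By Fact~\ref{regev} and Theorem~\ref{main1}, there is an integer $b\geq1$ such that an attacker solves $\mathrm{CVP}_{m^b}$ in infinitely many dimensions $m$. Let $\mathcal N$ consist of the corresponding values $n=m^{100(b+1)}$. Put
\[a=\frac1{800(b+1)},\qquad B=m^{b+1}=n^{1/100},\qquad\text{so that }m=n^{8a}\leq n^{1/200}.\]
Fix a scheme as in the first part of Theorem~\ref{main2}. We use only its first $T=\min\{\lambda,\lfloor n^{2a}\rfloor\}$ time-steps and set all later data to $1$. Then $\ell=o(T)$ and $\log|G^T|\leq n^{3a}$.

Call $\theta\in\R^T$ \emph{admissible} if $|\theta_t|\leq\log^2n$ for all $t$. Given $\mathsf{pp}$, let $P_\theta$ be the following distribution of one user's data and ciphertexts $(x,c)\in\{-1,1\}^T\times G^T$. The $x_t$ are independent with means $\theta_t/\sqrt n$, and $c$ is their encryption under a fresh key.

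We will turn each $c$ into a short integer vector. Privacy restricts the second moments of this vector, and a central limit argument shows that only its first two moments matter to the aggregator.

\subsection{Linearising the ciphertexts}\label{lin}

A \emph{reference sample} $\mathcal D$ consists of $2m+1$ independent draws from $P_0$, denoted by $(x^0,c^0)$ and $(x^j,c^j),(\tilde x^j,\tilde c^j)$ for $j\in[m]$. It defines the homomorphism
\[W:\Z^m\to G^T,\qquad Wz=\sum_{j=1}^mz_j(c^j-\tilde c^j).\]
The next two lemmas rest on standard counting and entropy arguments from additive combinatorics.

\begin{Lem}[Short representations]\label{rep}
There is a quantum circuit of polynomial size which, given $\mathsf{pp}$, $\mathcal D$ and $c$, outputs either $\bot$ or some $z\in\Z^m$ with $c=c^0+Wz$ and $\|z\|\leq B$. The probability $\tau=\tau(\mathsf{pp},\mathcal D)$ of $\bot$ for $c$ drawn from $P_0$ satisfies $\E\tau\leq2n^{-5a}$.
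\end{Lem}
\begin{proof}
Given $\mathsf{pp}$, the $m+1$ elements $c^j-\tilde c^j$ and $c-c^0$ are i.i.d. A maximal subfamily with distinct subset sums has at most $\log|G^T|$ members. Every other element is a $\{-1,0,1\}$-combination of these members. By symmetry, $c-c^0\in W(\{-1,0,1\}^m)$ except with probability $n^{3a}/(m+1)\leq n^{-5a}$.

In a finite abelian group with unique encodings and efficient operations, a basis for the integer relations among given elements is computable in quantum polynomial time \cite{Kit,CM}. From it we obtain a basis of $\ker W$ and some $z'$ with $Wz'=c-c^0$, if one exists. We solve CVP for $\ker W$ with target $z'$ and subtract the answer from $z'$. In the event above, the result has length at most $m^b\sqrt m\leq B$. We output it if it has the two required properties, and $\bot$ otherwise.\qed
\end{proof}

We extend $P_\theta$ to triples $(x,c,z)$ by running this circuit. A triple is \emph{good} if $z\neq\bot$, and \emph{bad} otherwise.

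\begin{Lem}[Sums absorb short shifts]\label{shift}
Fix $\mathsf{pp}$, an admissible $\theta$ and $u\in\Z^m$. Let $S$ be the sum of $n$ independent pairs $(x,c)\leftarrow P_\theta$, and let $w_j=(x^j-\tilde x^j,c^j-\tilde c^j)$. Then
\[\E_{\mathcal D}\,\Delta\Big(S,\ S+\sum_ju_jw_j\Big)=O\big(\|u\|_1\,n^{(3a-1)/2}\big).\]
\end{Lem}
\begin{proof}
The entropy of $S$ is at most $\log|G^T|+T\log(2n+1)=O(n^{3a})$. Since the summands are i.i.d., the mutual information $I$ between one summand and $S$ is $O(n^{3a-1})$. Let $S'$ be the sum of the other summands. Pinsker's inequality gives $\E_{\xi\leftarrow P_\theta}\Delta(S'+\xi,S)=O(\sqrt I)$.

Put $D(w)=\Delta(S,S+w)\leq\Delta(S',S'+w)$. By the triangle inequality, $\E D(\xi-\xi')=O(\sqrt I)$ for independent $\xi,\xi'\leftarrow P_\theta$. Since $P_0\leq2P_\theta$ pointwise, also $\E D(w_j)=O(\sqrt I)$. The claim follows because $D$ is even and subadditive.\qed
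\end{proof}

\subsection{Privacy bounds the second moments}

Let $x_{-t}$ be $x$ without its $t$th entry. Put $\zeta_t=(1,z,x_{-t})$ for a good triple and $\zeta_t=0$ for a bad one, so that $\|\zeta_t\|\leq2B$. Given $(\mathsf{pp},\mathcal D)$, the \emph{risk} of a vector $v$ at time $t$ is $\E_{P_0}(x_t-\ip v{\zeta_t})^2$. Let $\eta=\max\{\sqrt\delta,1/\log n\}=o(1)$. We call $t$ \emph{exposed} if some $v$ with $\|v\|\leq n^{1/8}$ has risk less than $1-\rho^2-5\eta$.

\begin{Lem}[Few time-steps are exposed]\label{exposed}
Uniformly in $t$, we have $\Pr_{\mathsf{pp},\mathcal D}[t\text{ is exposed}]=O(\eta)$.
\end{Lem}
\begin{proof}
Run the scheme on uniform data, and consider an eavesdropper who knows all data except $X=x_{1,t}$. It takes $\mathcal D$ from $2m+1$ other users, and computes $(x_t,\zeta_t)$ for $\lfloor n/2\rfloor$ further users. On this sample it finds a vector $\hat v$ that minimises the empirical risk over $\|v\|\leq n^{1/8}$ up to $\eta$, which is a convex problem. It sets $F=1$ if the empirical risk of $\hat v$ is at most $1-\rho^2-3\eta$, and $F=0$ otherwise. Finally it computes $\ip{\hat v}{\zeta_t}$ for user $1$, clips this value to $[-1,1]$ and multiplies it by $F$. Call the result $\psi$.

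The empirical second moment matrix of $(x_t,\zeta_t)$ has expected Frobenius error $O(B^2/\sqrt n)$. Hence true and empirical risks differ by at most $\eta$ on the whole ball, except with probability $O(n^{1/4}B^2/(\eta\sqrt n))=O(\eta^2)$. Outside this event, $F=1$ whenever $t$ is exposed, and $F=1$ implies that $\hat v$ has risk at most $1-\rho^2-2\eta$. Given $(\mathsf{pp},\mathcal D)$, user $1$ is independent of the sample, and clipping does not increase the error. So
\begin{equation}\label{up}
\E[F(X-\psi)^2]\leq(1-\rho^2-2\eta)\E F+O(\eta^2).
\end{equation}

Consider any efficient test run by the eavesdropper, and let $p_\pm$ be its acceptance probability given $X=\pm1$. Put $\delta'=\delta+\mathsf{neg}(n)=O(\eta^2)$. Averaging \textsf{CDP} over the known data gives $p_\pm\leq e^\epsilon p_\mp+\delta'$. Since $e^\epsilon=(1+\rho)/(1-\rho)$, this implies $|p_+-p_-|\leq\rho(p_++p_-)+\delta'$. Apply this to the tests that accept with probabilities $\max\{\psi,0\}$ and $\max\{-\psi,0\}$. We get $\E[X\psi]\leq\rho\E|\psi|+\delta'$, and thus
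\[\E[F(X-\psi)^2]\geq\E[F(1-2\rho|\psi|+\psi^2)]-2\delta'\geq(1-\rho^2)\E F-2\delta'.\]
Comparing with \eqref{up} gives $\E F=O(\eta)$.\qed
\end{proof}

Call $(\mathsf{pp},\mathcal D)$ \emph{typical} if $\tau\leq n^{-5a}\log n$ and at most $\sqrt\eta\,T$ time-steps are exposed. By Markov's inequality this has probability $1-o(1)$. All error terms below are uniform over typical pairs.

For a typical pair, let $\E'$, $\Var'$ and $\Cov'$ refer to $P_0$ conditioned on a good triple. Let $V=(z,x)\in\R^{m+T}$ and $\Gamma=\Cov'(V)$. Let $\Gamma_x$ consist of the $T$ columns of $\Gamma$ that belong to $x$. For $p\in[1-1/\log n,1]$ put
\[\Sigma_p=p\,\Gamma+p^2(\log n)^2\,\Gamma_x\Gamma_x^\top+n^{-1/5}I.\]

\begin{Lem}[Residual variance]\label{var}
If $t$ is not exposed, then $v^\top\Sigma_pv\geq\sigma^2-o(1)$ for every $v$ whose $x_t$-coordinate is $1$.
\end{Lem}
\begin{proof}
We may assume $v^\top\Sigma_pv\leq\sigma^2$. Write $\ip vV=x_t-\varphi$, where $\varphi$ is linear in $(z,x_{-t})$. The third term of $\Sigma_p$ gives $\|v\|\leq\sigma n^{1/10}$. The second gives $\Cov'(x_t-\varphi,x_t)=O(1/\log n)$. Since $\Var'(x_t)=1-o(1)$, we obtain $\mu:=\Cov'(\varphi,x_t)=1+o(1)$. By the Cauchy--Schwarz inequality, $\omega:=\Var'(\varphi)\geq\mu^2$.

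Consider the predictor that equals $(\mu/\omega)(\varphi-\E'\varphi)$ on good triples and $0$ on bad ones. It is linear in $\zeta_t$, with coefficients of norm $O(n^{1/10}B)\leq n^{1/8}$. Its risk is $1-(1-\tau)\mu^2/\omega$. As $t$ is not exposed, $\omega\geq\rho^{-2}-o(1)$. Therefore
\[v^\top\Gamma v=\Var'(x_t)-2\mu+\omega\geq\rho^{-2}-1-o(1)=\sigma^2-o(1),\]
and the claim follows from $p=1-o(1)$.\qed
\end{proof}

\subsection{Accuracy of the scheme}\label{acc}

We use the following form of Lindeberg's argument, proved in the appendix.

\begin{Lem}\label{clt}
Let $V_1,\ldots,V_k$ be i.i.d.\ random vectors of length at most $R$. Let $\Gamma$ be positive semidefinite with $\tr\Gamma\leq R^2$, and at distance at most $\xi$ from $\Cov(V_1)$ in the trace norm. For $s>0$ and an independent standard Gaussian $g$,
\[\Delta\Big(\sum_iV_i+sg,\ N(k\E V_1,\,k\Gamma+s^2I)\Big)=O\big(k\xi/s^2+kR^3/s^3\big),\]
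with an absolute constant.
\end{Lem}

\begin{proof}[of Theorem \ref{main2}, part 1]
For $Y\in\R^T$ and $C\in G^T$, define
\[\score_\alpha(Y,C)=\max_{k\in\{0,1\}^\ell}\frac1T\,\big|\{t\in[T]:|\mathsf{PSADec}_k(t,C_t)-Y_t|\leq\alpha\}\big|.\]
Draw $\theta\leftarrow N(0,(\log n)^2I)$, conditioned on being admissible. The condition has probability $1-o(1)$. Let $(Y,C)$ be the sum of $n$ independent pairs from $P_\theta$. The true key $s_0$ is among the candidates $k$, so accuracy gives $\E\score_\alpha(Y,C)\geq1-\beta$. We bound this expectation from above in four steps, using an independent reference sample $\mathcal D$.

\emph{Step 1: adding noise.} Let $g\in\R^m$ and $g'\in\R^T$ be standard Gaussians and put $u=\lfloor n^{2/5}g\rceil$. Then $\E\|u\|_1=O(n^{0.405})$. By Lemma~\ref{shift}, adding $\sum_ju_jw_j$ to $(Y,C)$ changes the expected score by $o(1)$. This shift adds $Wu$ to $C$ and changes each $Y_t$ by at most $2\|u\|_1$. With probability $1-o(1)$ we have $2\|u\|_1+n^{2/5}\|g'\|_\infty\leq n^{0.45}$. So for $\alpha'=\alpha+n^{0.45}$,
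\begin{equation}\label{sc}
1-\beta\leq\E\score_{\alpha'}(Y+n^{2/5}g',\ C+Wu)+o(1).
\end{equation}
From now on we fix a typical pair $(\mathsf{pp},\mathcal D)$.

\emph{Step 2: removing the bad users.} The density of $P_\theta$ with respect to $P_0$ is $\prod_t(1+\theta_tx_t/\sqrt n)$. Define a probability distribution $Q_\theta$ by the density $1$ on bad triples and $1+\ip\theta{x-\E'x}/\sqrt n$ on good ones. Put $\Theta=T\log^2n\geq\|\theta\|_1$.

Both densities lie in $[1/2,2]$. They differ by $O(\Theta/\sqrt n)$ on bad triples. Since $|\E'x_t|\leq2\tau$, they differ by $O(\tau\Theta/\sqrt n+\Theta^2/n)$ on good ones. The $\chi^2$-divergence, and hence the relative entropy, of $P_\theta$ from $Q_\theta$ is therefore
\[O(\tau\Theta^2/n+\Theta^4/n^2)=o(1/n),\]
where we used $\tau\Theta^2\leq n^{-a}\log^5n$. By Pinsker's inequality we may draw all $n$ users from $Q_\theta$, at a cost of $o(1)$.

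Now the set of bad users and their triples are independent of $\theta$, and we condition on them. With probability $1-o(1)$ the number $pn$ of good users satisfies $p\geq1-1/\log n$. Define
\[(Z,Y')=\sum_{i\text{ good}}V_i+n^{2/5}(g,g').\]
Up to fixed translations, the two arguments of the score in \eqref{sc} are $Y'$ and $W\lfloor Z\rceil$.

\emph{Step 3: passing to a Gaussian.} Given $\theta$, the vectors $V_i$ of the good users are i.i.d., have length at most $2B$ and have mean $\E'V+\Gamma_x\theta/\sqrt n$. Their density relative to the case $\theta=0$ is $1+O(\Theta/\sqrt n)$. So their covariance is within $O(B^2\Theta/\sqrt n)$ of $\Gamma$ in the trace norm. By Lemma~\ref{clt}, the vector $(Z,Y')$ has distance $O(B^2\Theta n^{-3/10}+B^3n^{-1/5})=o(1)$ from
\[N\big(pn\,\E'V+p\sqrt n\,\Gamma_x\theta,\ pn\,\Gamma+n^{4/5}I\big).\]
We replace $(Z,Y')$ by this Gaussian and drop the conditioning on admissibility, again at a cost of $o(1)$. After averaging over $\theta$, the vector $(Z,Y')$ is Gaussian with covariance $n\Sigma_p$.

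\emph{Step 4: the key is too short.} The variance of $Y'_t$ given all other coordinates is the minimum of $n\,v^\top\Sigma_pv$ over the vectors $v$ in Lemma~\ref{var}. Conditioning on fewer coordinates cannot decrease it. Fix a key $k$. Its estimates depend only on $Z$. So given $Z$ and $Y'_1,\ldots,Y'_{t-1}$, a time-step $t$ that is not exposed counts towards the score with probability at most
\[\pi=\Pr\big[|N(0,(\sigma^2-o(1))n)|\leq\alpha'\big]=\Pr\big[|N(0,\sigma^2n)|\leq\alpha\big]+o(1).\]
By the Azuma--Hoeffding inequality, the fraction of time-steps that count for $k$ exceeds $\pi+\sqrt\eta+(\ell/T)^{1/4}$ with probability at most $\exp(-2\sqrt{\ell T})$. Since $\ell=o(T)$, a union bound over the $2^\ell$ keys shows that the expected score is at most $\pi+o(1)$. Together with \eqref{sc} this proves \eqref{rr}.\qed
\end{proof}

\subsection{A \textsf{CDP}-preserving PSA scheme based on DLWE}

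For the converse we use the masks from \cite{VA} and scale the data so that the LWE errors can be rounded away. The privacy noise is shared by the negative binomial decomposition of the geometric distribution \cite{GX}.

\begin{Ctn}
Let $\kappa=\lceil n^{a/2}\rceil$ and $q=n^4$. The public parameter is a uniform $\mathbf A\in\Z_q^{\lambda\times\kappa}$ with rows $\mathbf A_t$. The keys $s_i\in\Z_q^\kappa$ are uniform, and $s_0=-\sum_is_i$. User $i$ sends
\[c_{i,t}=\lfloor\ip{\mathbf A_t}{s_i}+e_{i,t}\rceil+n^2(x_{i,t}+r_{i,t})\bmod q.\]
Here $e_{i,t}\leftarrow N(0,2\kappa)$, and $r_{i,t}$ is the difference of two independent negative binomial variables with shape $1/(\nu n)$ and ratio $e^{-\epsilon/2}$. The aggregator takes the central representative of $\ip{\mathbf A_t}{s_0}+\sum_ic_{i,t}$, divides it by $n^2$ and rounds.
\end{Ctn}

\begin{proof}[of Theorem \ref{main2}, part 2]
The scheme is $a$-compact, since $\ell=O(\kappa\log n)=o(n^a)$.

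\emph{Security.} Let $U$ be the set of uncompromised users and fix $j\in U$. Apart from their ciphertexts, the coalition learns about their keys only the sum $\sum_{i\in U}s_i$. Consider the real masks $M_i=\mathbf As_i+e_i\bmod q$. For each $i\in U\setminus\{j\}$ in turn, we add a fresh uniform vector to $M_i$ and subtract it from $M_j$.

Each such change is undetectable. Given a DLWE instance $(\mathbf A,b)$, sample uniform $s',s''$ and $e'\leftarrow N(0,\kappa I)$. Use $s'+s''$ as the sum of the two keys, set
\[M_i=\mathbf As'+e'+b,\qquad M_j=\mathbf As''+e'-b,\]
and apply the earlier changes. If $b=\mathbf As+e$, then the keys $s'+s,s''-s$ and the errors $e'+e,e'-e$ are independent and correctly distributed. A uniform $b$ is distributed as $\mathbf As+e$ plus a fresh uniform vector.

\emph{Privacy.} After all changes, the unrounded ciphertexts of $U$ are uniform subject to their sum. The view therefore depends on the data of $U$ only through the sums $\sum_{i\in U}(x_{i,t}+r_{i,t})$. Since $|U|\geq\nu n$, the noise in each sum is a two-sided geometric variable with ratio $e^{-\epsilon/2}$ plus an independent term. This is $\epsilon$-differentially private for sensitivity $2$.

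\emph{Accuracy.} With overwhelming probability the output is exactly $\sum_i(x_{i,t}+r_{i,t})$. The noise has variance $1/(2\nu\sinh^2(\epsilon/4))\leq8/(\nu\epsilon^2)$, and Chebyshev's inequality gives the claim.\qed
\end{proof}

\begin{Rem}
The restrictions on the keys matter. If $s_0$ may contain all user keys, or if users may share keys pairwise as in \cite{AC}, then any pseudo-random function provides masks that the aggregator can remove. If $\lambda\log|G|\leq\ell$, then one-time pads suffice.
\end{Rem}

\section{Conclusions}

We showed that a GapSVP oracle isolates the short vectors of any lattice in a sublattice with a small last minimum. For polynomial factors, search SVP and CVP are therefore classically equivalent to SIVP, and quantumly equivalent to GapSVP and DLWE. This allowed us to reverse the chain of reductions from \cite{VA}. Additive PSA schemes with i.i.d.\ keys that are post-quantum private and beat randomised response exist for every compactness exponent exactly when these problems are hard.

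We have not optimised the polynomial losses, and the exponent $a$ in the first part of Theorem~\ref{main2} is very small. The step from GapSVP to SIVP remains quantum, so we do not obtain a classical search-to-decision reduction for SVP.

\appendix
\section{Proofs of the Supporting Lemmas}

\begin{proof}[of Lemma \ref{per}]
Let $\varrho$ be the standard Gaussian density. At frequency $\omega$, the Fourier transforms of $x\varrho(x)$ and $(x^2-1)\varrho(x)$ have absolute values $|\omega|e^{-\omega^2/2}$ and $\omega^2e^{-\omega^2/2}$. Both vanish at $0$. Periodise the two functions with period $p$, apply Poisson summation and integrate against $\phi$ over one period. With $\omega_k=2\pi k/p$ we have $\omega_k^2\geq39k^2m$. So both expectations are bounded in absolute value by
\[\sum_{k\neq0}\omega_k^2e^{-\omega_k^2/2}\leq\sum_{k\neq0}e^{-\omega_k^2/3}\leq2\sum_{k\geq1}e^{-13k^2m}\leq e^{-10m}.\]
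\qed
\end{proof}

\begin{proof}[of Lemma \ref{bez}]
Reduce a basis of $L'$ modulo the parallelepiped of the given vectors. Together with these vectors we obtain generators $g_1,\ldots,g_{2h}$ of $L'$ of length at most $hR$. Their heights have gcd $1$. Let $k\leq hR/d$ be the largest absolute height. We may assume that $g_1$ has height $k$.

The heights generate $\Z_k$. Breadth-first search in $\Z_k$ therefore finds a sum of at most $k-1$ generators whose height is $1+jk$ for some integer $j$. Necessarily $|j|\leq k$. Subtracting $jg_1$ gives a vector of height $1$ and length at most $2k\cdot hR\leq2(hR)^2/d$.\qed
\end{proof}

\begin{proof}[of Lemma \ref{clt}]
For a measurable set $A$, put $F(v)=\Pr[v+sg\in A]$. Differentiating the Gaussian density shows that the second and third derivatives of $F$ along any unit vector are $O(s^{-2})$ and $O(s^{-3})$, independently of the dimension.

Replace the centred vectors $V_i-\E V_i$ one at a time by independent copies of $N(0,\Gamma)$, and expand $F$ to second order around the remaining sum. The terms of order zero and one agree in expectation. Those of order two differ by $O(\xi/s^2)$. Both vectors have third absolute moment $O(R^3)$, so the remainders are $O(R^3/s^3)$. Summing over the $k$ replacements proves the claim.\qed
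\end{proof}

\end{document}
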